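# Spurious Minima of Merit Functions for Random Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method that solves $H(x)=0$ by reducing a norm of the residual can stop at a local minimizer which is not a solution. We count these points when $H$ consists of $n$ independent Kostlan polynomials of a common degree $d\ge2$ on the sphere $S^n$. Let $\rho$ be the expected number of spurious strict local minimizers divided by the expected number of solutions. For the $p$-norm with fixed $1<p<\infty$, we prove that $\rho$ tends, as $n\to\infty$, to a finite positive constant which depends on neither $p$ nor $d$. For the 1-norm $\rho=n^{(1/4+o(1))\log_3n}$, and for the $\infty$-norm $\rho=n^{(1+o(1))\log_3n}$. Every norm satisfies $c\le\rho\le n^{(1+o(1))\log_3n}$ with an absolute constant $c>0$. By this measure, the Euclidean norm is the best norm up to a constant factor, and the $\infty$-norm is the worst up to the $o(1)$ in the exponent.

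## 1 Introduction

This paper asks how often a merit function for $n$ equations in $n$ unknowns has a local minimizer that fails to solve them, and how the answer depends on the merit function.

Global convergence theorems usually exclude such points by hypothesis. Ferris and Lucidi [FL91] give a nonmonotone framework that covers Euclidean, $p$-norm and $\infty$-norm merit functions alike. For their Newton-type algorithms they assume that every stationary point of $\frac12\|H\|^2$ is a solution (their condition (26)), and they regard this as mild in their application to complementarity problems. With bounded level sets, however, a mountain pass argument shows that it fails whenever there are two isolated solutions. One would therefore like to know whether the solutions are then a sizeable share of the local minimizers, and whether the choice of norm matters.

We answer both questions for the standard Gaussian model of a square polynomial system, which has $2d^{n/2}$ solutions on the sphere on average [SS93]. Call a strict local minimizer with nonzero residual a *trap*, and let $\rho$ be the expected number of traps divided by $2d^{n/2}$. The following estimates hold uniformly in $d\ge2$.

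| Norm | Ratio $\rho$ as $n\to\infty$ |
|---|---|
| $p$-norm, fixed $1<p<\infty$ | $\rho_*+o(1)$, with one constant $0<\rho_*<\infty$ |
| 1-norm | $n^{(1/4+o(1))\log_3n}$ |
| $\infty$-norm | $n^{(1+o(1))\log_3n}$ |
| every polyhedral norm | at least $c\sqrt n$ |
| every norm | between $c$ and $n^{(1+o(1))\log_3n}$ |

Both expected counts are exponentially large in $n$, yet for least squares their ratio stays bounded. We also show that, for fixed $d$ and with high probability, every local minimizer of the Euclidean merit function has residual $O(n^{-1/4})$. The residual at a fixed starting point is about $\sqrt n$.

Counting critical points through the Kac–Rice formula and random matrices is an established method; see [Fyo04, ABC13]. Dedieu and Malajovich [DeM08] applied it to the minima of a single random polynomial, using the probability that a Gaussian symmetric matrix is positive definite [DM06]. That probability is also the source of the number 3 above. For polynomial maps, Lerario and Stecconi [LS19] obtain the order $d^{n/2}$ for general singularities, with $n$ fixed and $d\to\infty$. Random least squares landscapes are studied in [FT22] for linear equations, and in [Ken26] on the exponential scale by methods of statistical physics.

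The closest work in its mechanism is that of Montanari and Subag [MS23, MS24]. They exploit negative curvature of the least squares function, and in [MS24] solve Kostlan systems having of order $\sqrt{n\log n}$ more unknowns than equations. We use the same source of negative curvature in the square case, where it leaves some traps. We know of no earlier result that determines how $\rho$ depends on the dimension or on the norm.

Section 2 derives the counting formulas and the bounds valid for all norms. Section 3 specializes them to $p$-norms, and Section 4 to the 1-norm and the $\infty$-norm. Section 5 gives the consequences for descent methods.

## 2 Counting traps for a general merit function

Let $n,d\ge2$. Let $H_1,\dots,H_n$ be independent centered Gaussian forms of degree $d$ on $\mathbb R^{n+1}$ with
$$\mathbb E\,H_i(x)H_i(y)=\langle x,y\rangle^d.$$
Let $N$ be a norm on $\mathbb R^n$, with unit ball $B$ and dual norm $h(\lambda)=\max_{y\in B}\langle\lambda,y\rangle$. The merit function is $\theta(x)=N(H(x))$ for $x\in S^n$; any positive power of it has the same traps. With $\mathcal T$ the number of traps and $\mathcal Z$ the number of solutions, put
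$$\rho(N)=\frac{\mathbb E\mathcal T}{\mathbb E\mathcal Z}=\frac{\mathbb E\mathcal T}{2d^{n/2}}.$$

We write $|\cdot|$ for Euclidean length and for volume. For a symmetric matrix $X$, its compression to a subspace $L$ is $X|_L$, and $e_j(X)$ is the $j$th elementary symmetric function of its eigenvalues. We set $D(X)=\det X$ if $X\succ0$, and $D(X)=0$ otherwise. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$. In this section they do not depend on $N$.

Let $W_m$ be the symmetric $m\times m$ matrix with independent centered Gaussian entries, of variance 2 on the diagonal and 1 above it. We quote two facts.

**G** [BG97, DM06]: $\mathbb P(W_m\succ0)=3^{-(1+o(1))m^2/4}$ as $m\to\infty$.

**W** [Mui82, Section 3.2]: Let $\Sigma$ be a standard Wishart matrix of order $n-1$ with $n+2$ degrees of freedom, and let $\dim L=j$. Then $(\Sigma^{-1}|_L)^{-1}$ is Wishart of order $j$ with $j+3$ degrees of freedom. Its determinant is a product of independent $\chi^2$ variables with $4,\dots,j+3$ degrees of freedom. In particular, $\mathbb E\det(\Sigma^{-1}|_L)=1/(j+1)!$.

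Hölder's inequality, applied to the density of a shifted Gaussian, gives for every Borel set $\mathcal E$ and $0<\eta<1$
$$\mathbb P(W_m+uI\in\mathcal E)\le\mathbb P(W_m\in\mathcal E)^{1-\eta}e^{u^2m/(4\eta)}.\tag{1}$$

We multiply lengths on the domain $S^n$ by $\sqrt d$. In normal coordinates at a fixed $x$, the vector $H(x)$ and the Jacobian $J$ then have independent standard normal entries. The Hessian of $H_i$ is $\kappa W^{(i)}-H_i(x)I$, where $\kappa=\sqrt{1-1/d}$ and the $W^{(i)}$ are copies of $W_n$, independent of each other and of $(H(x),J)$. These statements follow by differentiating the covariance.

Suppose $x$ is a local minimizer with $s=\theta(x)>0$. The convex function $\xi\mapsto N(H(x)+J\xi)$ is then minimized at zero. By separation,
$$H(x)=z,\qquad J^T\lambda=0,\tag{2}$$
where $\lambda$ is a unit outer normal to $sB$ at $z$. Note that $\langle\lambda,z\rangle=sh(\lambda)$. We parametrize pairs $(z,\lambda)$ in two ways.

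**R:** Call $\lambda\in S^{n-1}$ *regular* if $\partial h(\lambda+\mu)\subset\nabla h(\lambda)+R\mu+o(|\mu|)$ for a symmetric matrix $R=R(\lambda)$. Almost every $\lambda$ is regular by Alexandrov's theorem [RW98, Theorem 13.51]. We have $R\succeq0$ and $R\lambda=0$, and we regard $R$ as acting on $\lambda^\perp$. The parameter is $\omega=(s,\lambda)$ with $\lambda$ regular, and $z=s\nabla h(\lambda)$.

**F:** If $B$ is a polytope, let $F$ be a face of dimension $k<n$, with direction space $L$ and set of unit outer normals $\Gamma_F\subset L^\perp$. The parameter is $\omega=(s,y,\lambda)$ with $y$ in the relative interior of $F$ and $\lambda\in\Gamma_F$, and $z=sy$.

When (2) holds and $J$ has rank $n-1$, put $\Sigma=JJ^T|_{\lambda^\perp}$. Identify the tangent space isometrically with $\lambda^\perp\times\mathbb R$ so that $J(\xi,\xi_0)=\Sigma^{1/2}\xi$. Let $M$ be the Hessian of $\langle\lambda,H\rangle$, and write
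$$M=\begin{pmatrix}M_1&b\\b^T&w\end{pmatrix},\qquad K=M_1-\frac{bb^T}w,\qquad\mathcal K=\Sigma^{-1/2}K\Sigma^{-1/2}.\tag{3}$$
Define $G=I+sR^{1/2}\mathcal KR^{1/2}$ in case R, and $G=s\mathcal K|_L$ in case F. An empty matrix counts as positive definite with determinant 1. The first lemma is a second order test that requires no smoothness of $N$.

**Lemma 1** *Suppose that (2) holds, $J$ has rank $n-1$, $w\ne0$ and $G$ is nonsingular. In case F, suppose also that $\lambda$ is in the relative interior of $\Gamma_F$. Then $x$ is a local minimizer if and only if $w>0$ and $G\succ0$, and in that case it is strict.*

**Proof** Put $\nu=z/\langle\lambda,z\rangle$, and write points near $z$ as $z+\zeta+\alpha\nu$ with $\zeta\perp\lambda$. The boundary of $sB$ is locally a graph $\alpha=-\phi(\zeta)$, where $\phi$ is convex, nonnegative and zero at the origin. Thus $N-s$ has the sign of $\alpha+\phi(\zeta)$.

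Decompose the values of $H$ in this way. Then $\zeta$ and $v=\xi_0+b^T\xi/w$ are local coordinates at $x$, and
$$\alpha=\tfrac12wv^2+\tfrac12\zeta^T\mathcal K\zeta+o(v^2+|\zeta|^2).$$
In particular, $w>0$ is necessary.

In case F, near the origin $\phi$ is piecewise linear and vanishes exactly on $L$. It is therefore at least a positive multiple of the distance to $L$, and the assertion follows.

In case R, the expansion of $h(\lambda+\mu)$ for $\mu\perp\lambda$ gives
$$\langle\mu,\zeta\rangle-(1+\langle\mu,\nu\rangle)\phi(\zeta)\le\tfrac s2\mu^TR\mu+o(|\mu|^2),\tag{4}$$
with equality at the points of $sB$ having outer normal $\lambda+\mu$. For fixed $\epsilon>0$, the choice $\mu=(sR+\epsilon I)^{-1}\zeta$ yields
$$\phi(\zeta)\ge\tfrac12\zeta^T(sR+\epsilon I)^{-1}\zeta-o(|\zeta|^2).$$
If $G\succ0$, then $\mathcal K+(sR+\epsilon I)^{-1}\succ0$ for small $\epsilon$. Together with $w>0$, this gives strict minimality.

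Conversely, the points of equality in (4) satisfy $\zeta=sR\mu+o(|\mu|)$ and $\phi(\zeta)=\frac s2\mu^TR\mu+o(|\mu|^2)$. For these $\zeta$ and $v=0$,
$$\alpha+\phi(\zeta)=\tfrac s2\,\mu^TR^{1/2}GR^{1/2}\mu+o(|\mu|^2).$$
An eigenvector of $G$ with negative eigenvalue lies in the range of $R^{1/2}$, so it rules out local minimality. □

From now on, unless stated otherwise, $\Sigma$ has the law in (W) and $M=\kappa W_n-tI$ is independent of it, with $t\ge0$. For $P\succeq0$, define through (3)
$$Y(P,t)=w_+\,D(I+P^{1/2}\mathcal KP^{1/2}),\qquad\gamma_k(t)=\mathbb E\,D(\kappa W_{k+1}-tI).$$
The average over uniform $\lambda\in S^{n-1}$ is denoted by $\mathbb E_\lambda$.

**Lemma 2** *For every norm,*
$$\rho(N)\ge n\,\mathbb E_\lambda\int_0^\infty h\,e^{-s^2|\nabla h|^2/2}\,\mathbb EY(sR,sh)\,ds.\tag{5}$$
*Equality holds if $h$ is $C^2$ away from zero, or if $N$ is a $p$-norm with $1<p<\infty$. If $N$ is polyhedral, then*
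$$\rho(N)=\frac n{|S^{n-1}|}\sum_{k=0}^{n-1}\frac1{(k+1)!}\sum_{\dim F=k}\int_{\Gamma_F}\!\int_F\!\int_0^\infty h\,s^ke^{-s^2|y|^2/2}\gamma_k(sh)\,ds\,dy\,d\lambda.\tag{6}$$
*In these three cases, almost surely every local minimizer with $H\neq0$ is strict, and restricting the range of $s$ counts the traps with $\theta$ in that range.*

**Proof** Consider $\Phi(x,\omega)=(H(x)-z,J^T\lambda)$. It is affine in the coefficients of $H$, with surjective linear part. Locally, the equation $\Phi=0$ can thus be solved for $2n$ of the coefficients as a function of $(x,\omega)$ and the remaining ones. This function is Lipschitz on each of countably many pieces. Apply the area formula [Fed69, 3.2.5] and integrate over the remaining coefficients. For every nonnegative Borel weight $\chi(H,x,\omega)$ we obtain the Kac–Rice identity
$$\mathbb E\sum_{\Phi=0}\chi=\iint(2\pi)^{-n}e^{-|z|^2/2}\,\mathbb E\big[\chi\,|\det\Phi'|\;\big|\;\Phi=0\big]\,d\omega\,dx.\tag{7}$$
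In particular, null sets of parameters and conditionally null events almost surely contribute no zeros.

Given $\Phi=0$, the matrix $J$ is a standard Gaussian map into $\lambda^\perp$, and $M=\kappa W_n-shI$ is independent of it. The hypotheses of Lemma 1 therefore hold almost surely at all zeros. Since $J$ has rank $n-1$, the point $x$ determines $\omega$.

We have $\langle\lambda,\partial_sz\rangle=h$. The derivatives of $z$ and $\lambda$ in the other $n-1$ parameters are maps $z',\lambda'$ on $\lambda^\perp$. They equal $sR,I$ in case R and $s\Pi_L,I-\Pi_L$ in case F, where $\Pi_L$ is the orthogonal projection. Eliminating $s$, $\xi_0$ and $\xi$ in turn gives
$$|\det\Phi'|=h\,|w|\det\Sigma\;|\det(\lambda'+\mathcal Kz')|=h\,|w|\det\Sigma\;|\det G|.$$
Here $\Sigma=JJ^T|_{\lambda^\perp}$ is Wishart with $n$ degrees of freedom. Its determinant has mean $n!$, and weighting by the determinant raises the degrees of freedom to $n+2$. The constant multiplying the integral over $\omega$ in the ratio $\rho$ is
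$$\frac{d^{n/2}|S^n|\,n!}{2d^{n/2}(2\pi)^n}=\frac n{|S^{n-1}|}.$$
By Lemma 1, the right side of (5) counts exactly the traps with regular $\lambda$.

If $h$ is $C^2$, every $\lambda$ is regular. For a $p$-norm, a nonregular $\lambda$ has a zero coordinate. The map $\nabla h$ is smooth on each coordinate stratum, and the strata with a zero coordinate are null, so (7) shows that they contribute nothing.

For a polytope, case F covers all pairs $(z,\lambda)$. With $L'=\Sigma^{-1/2}L$,
$$w_+D(\mathcal K|_L)=\det(\Sigma^{-1}|_L)\,D(M|_{L'\times\mathbb R}).$$
By (W) and orthogonal invariance, this has mean $\gamma_k(sh)/(k+1)!$, which proves (6). □

The next lemma contains the estimates on which the rest of the paper depends.

**Lemma 3** *Let $A=\Sigma^{-1/2}P\Sigma^{-1/2}$ have eigenvalues $a_1\ge a_2\ge\cdots$.*

*(a) $\mathbb E\,e_j(A)=e_j(P)/(j+1)!$ and $\|e_j(A)\|_{L^{3/2}}\le C^je_j(P)/j!$.*

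*(b) For each $0<\delta<1$ there are $\epsilon>0$ and $C_\delta$ with the following property. If $m$ is the largest index with $a_m\ge1/(\epsilon\sqrt m)$, or zero if there is none, then*
$$\mathbb E[Y(P,t)\mid\Sigma]\le C_\delta\,3^{-(1-\delta)m^2/4}\,e_m(A).$$

*(c) There is $c>0$ such that $\mathbb EY(P,t)\ge c$ whenever $t\le1$ and $\operatorname{tr}P\le c$.*

**Proof** (a) In an eigenbasis of $P$,
$$e_j(A)=\sum_{|I|=j}\det P_{II}\,\det(\Sigma^{-1})_{II}.$$
Use (W) and Minkowski's inequality, noting that $\|1/\chi_i^2\|_{L^{3/2}}\le C/i$ for $i\ge4$.

(b) The matrices $P^{1/2}\mathcal KP^{1/2}$ and $X=A^{1/2}KA^{1/2}$ have the same spectrum. Given $\Sigma$, orthogonal invariance lets us take $A$ diagonal. Write $W_{ij}$ for the entries of $W_n$, and $W_m$ for its leading block. On $w>0$ we have $K\preceq\kappa W_{n-1}$, so Hadamard's inequality gives
$$Y\le|W_{nn}|\prod_{k<n}(1+\kappa a_kW_{kk})_+.\tag{8}$$
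Moreover, $Y>0$ forces $W_m\succeq-2\epsilon\sqrt m\,I$.

The factors with $k>m$ are independent of one another and of $W_m$. Their means are at most
$$1+a_ke^{-1/(4a_k^2)}\le1+\epsilon^{-1}e^{-\epsilon^2k/4},$$
so the product of these means is bounded in terms of $\epsilon$. A factor with $k\le m$ is at most $a_k(\epsilon\sqrt m+|W_{kk}|)$. Hölder's inequality, followed by (1) with $\eta=\epsilon$, now yields
$$\mathbb E[Y\mid\Sigma]\le C_\epsilon\,a_1\cdots a_m\,(C_\epsilon\sqrt m)^m\Big(\mathbb P(W_m\succ0)^{1-\epsilon}e^{\epsilon m^2}\Big)^{1-\epsilon}.$$
Apply (G) and choose $\epsilon$ small.

(c) Put $[X]=|\operatorname{tr}X|+\|X\|_F$. Estimating separately the three terms of $K=\kappa W_{n-1}-tI-bb^T/w$ gives, for $w>0$,
$$\mathbb E\big([X]\mid\Sigma,w\big)\le C(1+t+1/w)\operatorname{tr}A.\tag{9}$$
Also $\mathbb P(w\ge1)\ge c$ and $\mathbb E\operatorname{tr}A=\frac12\operatorname{tr}P$. When $\operatorname{tr}P$ is small, the event $\{w\ge1,\ [X]\le\frac14\}$ thus has probability bounded below. On it, $Y\ge\exp(\operatorname{tr}X-\|X\|_F^2)\ge\frac12$. □

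Parts (a) and (b) combine to give
$$\mathbb EY(P,t)\le C_\delta\sum_{j\ge0}3^{-(1-\delta)j^2/4}\frac{e_j(P)}{(j+1)!}.\tag{10}$$
We can now bound $\rho$ for all norms at once.

**Theorem 4** *There is an absolute constant $c>0$ such that, for all $n,d\ge2$ and every norm $N$ on $\mathbb R^n$,*
$$c\le\rho(N)\le n^{(1+o(1))\log_3n},$$
*where $o(1)\to0$ as $n\to\infty$, uniformly in $d$ and $N$. If $N$ is polyhedral, then $\rho(N)\ge c\sqrt n$.*

**Proof** We begin with the lower bounds. Let $\bar h=\mathbb E_\lambda h$ and $\bar r=\max_{y\in B}|y|$. Then $h\le|\nabla h|\le\bar r$. Since $h(\lambda)\ge|\langle y,\lambda\rangle|$ for every $y\in B$, we have $\bar r\le C\sqrt n\,\bar h$. The Poincaré inequality on the sphere gives $\operatorname{Var}h\le\bar r^2/(n-1)\le C\bar h^2$.

The distributional Laplacian of $h$ is a nonnegative measure whose absolutely continuous part has density $\operatorname{tr}\nabla^2h$. Integrating by parts against the law of a standard Gaussian vector $g$ gives
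$$\mathbb E\operatorname{tr}\nabla^2h(g)\le\mathbb E\langle g,\nabla h(g)\rangle=\mathbb Eh(g).$$
By homogeneity, $\mathbb E_\lambda\operatorname{tr}R\le(n-1)\bar h$.

The Paley–Zygmund and Markov inequalities provide a set of $\lambda$, of probability at least $c$, on which $h\ge\bar h/2$ and $\operatorname{tr}R\le Cn\bar h$. Restrict (5) to this set and to $s\le c/(n\bar h)$. Lemma 3(c) gives $\rho\ge c$. For a polyhedral norm, $R=0$ almost everywhere, so we may integrate up to $s=1/\bar r$. This gives $\rho\ge cn\bar h/\bar r\ge c\sqrt n$.

For the upper bound, first suppose that $h$ is $C^2$ and $R\succ0$ on $\lambda^\perp$. Let $E$ be a subspace of dimension $j+1$. The restriction of $h^2$ to $E$ is strictly convex, so the map $(s,\lambda)\mapsto s\Pi_E\nabla h(\lambda)$ is injective on $(0,\infty)\times(E\cap S^{n-1})$. Its Jacobian is $h\det(sR|_{E\cap\lambda^\perp})$. Since projection does not increase length,
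$$\int_{E\cap S^{n-1}}\int_0^\infty h\det(sR|_{E\cap\lambda^\perp})\,e^{-s^2|\nabla h|^2/2}\,ds\,d\lambda\le\int_Ee^{-|y|^2/2}dy.$$
Average over $E$. The mean of $\det(R|_L)$ over $j$-dimensional $L\subset\lambda^\perp$ is $e_j(R)/\binom{n-1}j$, so
$$\mathbb E_\lambda\int_0^\infty h\,e_j(sR)\,e^{-s^2|\nabla h|^2/2}ds\le\binom{n-1}j\int_0^\infty s^je^{-s^2/2}ds\le2n^j.$$
By Lemma 2 and (10), for every $0<\delta<1$,
$$\rho(N)\le C_\delta\,n\sum_{j\ge0}3^{-(1-\delta)j^2/4}n^j\le C_\delta\,n^{1+(\log_3n)/(1-\delta)}.\tag{11}$$

An arbitrary norm is a locally uniform limit of norms $N_i$ of this kind: average $h$ smoothly over rotations near the identity and add a small multiple of $|\cdot|$. Given finitely many traps of $N$, surround them by disjoint closed balls on which $H\ne0$ and on whose boundaries $\theta$ exceeds its value at the center. For large $i$, each ball contains a local minimizer of $N_i\circ H$. Hence $\mathcal T(N)\le\liminf\mathcal T(N_i)$ almost surely, and Fatou's lemma extends (11) to $N$. □

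## 3 The Euclidean and $p$-norm merit functions

In this section $N$ is the $p$-norm for a fixed $1<p<\infty$, and constants may depend on $p$. Thus $h$ is the $q$-norm, where $1/p+1/q=1$. We allow the degree to vary arbitrarily with $n$.

Put $Q=R/h$ and $y=\sqrt n\,\lambda$. Differentiation shows that $Q$, viewed on $\mathbb R^n$, is obtained from
$$\Delta=\frac{(q-1)\operatorname{diag}(|y_i|^{q-2})}{n^{-1}\sum_i|y_i|^q}\tag{12}$$
by subtracting a positive semidefinite matrix of rank one. Fix $r\in(1,3/2]$ with $r(2-q)<1$.

**Lemma 5** *For uniform $\lambda$, we have $\operatorname{tr}Q/n\to1$ and $\|Q\|/n\to0$ in probability. There is a set $\mathcal S\subset S^{n-1}$, whose complement has probability at most $Ce^{-n^c}$, on which $Q$ has at least $n/2-1$ eigenvalues exceeding $c$. Furthermore,*
$$\|1_{\mathcal S}\,e_j(Q)\|_{L^r}\le\frac{(Cn)^j}{j!},\qquad\|e_j(Q)\|_{L^r}\le(Cn^2)^j.$$
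*For $p=2$ we may take $\mathcal S=S^{n-1}$.*

**Proof** For $p=2$, $Q$ is the identity on $\lambda^\perp$. In general write $\lambda=g/|g|$. The law of large numbers and the identity $\mathbb E|g_1|^q=(q-1)\mathbb E|g_1|^{q-2}$ give $\operatorname{tr}\Delta/n\to1$. Integrability of $|g_1|^{q-2}$ gives $\|\Delta\|/n\to0$. Both limits pass to $Q$, since $0\preceq Q\preceq\Delta$ and the difference has rank one.

Let $\mathcal S$ be the set on which at least half of the $|y_i|$ lie in $[\frac12,2]$ and the denominator in (12) is at most a large constant. Its probability is as stated, because $\mathbb P(\frac12\le|g_1|\le2)>\frac12$ and $|g|$, $\|g\|_q$ obey Gaussian concentration. The claim about eigenvalues follows by interlacing.

If $q\ge2$, Chebyshev's sum inequality gives $\operatorname{tr}\Delta\le(q-1)n$, which implies both moment bounds. If $q<2$, put $\alpha=r(2-q)<1$. Independence of $|g|$ and $\lambda$, with Jensen's inequality, gives
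$$\mathbb E\prod_{i\le j}|y_i|^{-\alpha}=\frac{(\mathbb E|g_1|^{-\alpha})^j}{\mathbb E(|g|/\sqrt n)^{-\alpha j}}\le C^j.$$
The denominator in (12) is at least $c$ on $\mathcal S$ and at least $1/n$ everywhere. Apply Minkowski's inequality to $e_j(\Delta)\ge e_j(Q)$. □

Substitute $t=sh=\tau/(\kappa n)$ in (5). Using (10) with $\delta=\frac12$, the inequality $|\nabla h|\ge h$ and Hölder's inequality, we see that the complement of $\mathcal S$ contributes at most
$$Cn\sum_j3^{-j^2/8}(Cn^2)^j\,\mathbb P(\mathcal S^c)^{1-1/r}=o(1).$$
Consequently
$$\rho(N)=\int_0^\infty f_n(\tau)\,d\tau+o(1),\qquad f_n(\tau)=\kappa^{-1}\mathbb E\Big[1_{\mathcal S}\,e^{-t^2|\nabla h|^2/(2h^2)}\,Y(tQ,t)\Big],\tag{13}$$
where the expectation includes $\lambda$. There is no error term when $p=2$. The next two lemmas allow us to pass to the limit.

**Lemma 6** *Let $n\ge16$. Then $f_n(\tau)\le Ce^{-c\tau^{4/3}}$ for $\tau\le n^{3/2}$, and $f_n(\tau)\le Ce^{-cn^2-c\tau}$ for $\tau\ge n^{3/2}$.*

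**Proof** Let $A=t\Sigma^{-1/2}Q\Sigma^{-1/2}$. Lemmas 3(a) and 5 give
$$\|1_{\mathcal S}\det(I+2A)\|_{L^r}\le\sum_j\frac{(C\tau)^j}{(j!)^2}\le e^{C\sqrt\tau}.\tag{14}$$

We use a theorem of Szarek [Sza91]: for $k\le l/2$, the $k$th smallest singular value of a standard Gaussian $l\times l$ matrix is at most $Ck/\sqrt l$, except with probability $Ce^{-ck^2}$.

On $\mathcal S$ we have $Q\succeq c\Pi_L$ with $\dim L\ge n/2-1$. The eigenvalues of $A$ therefore dominate those of $ct\,\Sigma^{-1}|_L$. By (W), the inverse of $\Sigma^{-1}|_L$ is distributed as the Gram matrix of a square Gaussian matrix with three columns deleted. Interlacing and Szarek's theorem show that, for $\lambda\in\mathcal S$ and $1\le k\le n/8$,
$$\mathbb P(a_k<c\tau/k^2\mid\lambda)\le Ce^{-ck^2}.$$

Take $\delta=\frac12$ in Lemma 3(b), and let $k=\lfloor\min(c_1\tau^{2/3},n/8)\rfloor$ with $c_1$ small. Then $m\ge k$, except with probability $Ce^{-ck^2}$. Since $e_m(A)\le\det(I+2A)$, Hölder's inequality and (14) give
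$$f_n(\tau)\le C\exp\Big(C\sqrt\tau-c\min(\tau^{4/3},n^2)-\frac{\tau^2}{2n^2}\Big).$$
Both assertions follow, the second because $n^2+\tau^2/n^2\ge2\tau$. □

**Lemma 7** *For every $\tau>0$, $f_n(\tau)$ has a limit $f(\tau)$ which depends neither on $p$ nor on the sequence of degrees.*

**Proof** For a finitely supported nonnegative sequence $a$, define
$$\Psi(a,u)=\mathbb E\big[w_+D(I+X(a))\big],\qquad X(a)=\operatorname{diag}(a)^{1/2}K\operatorname{diag}(a)^{1/2},$$
where $w$ and $K$ are formed from $M=W-uI$. The value does not depend on the order of $W$, provided it is large enough. By (8), the integrand has $L^2$ norm at most $C\prod_k(1+2a_k)$.

We claim that $\Psi$ is uniformly continuous on bounded sets in the $\ell^1\times\mathbb R$ metric. The regularized determinant $e^{-\operatorname{tr}X}\det(I+X)$ is Lipschitz on Frobenius-bounded sets, with a constant independent of the dimension [Sim05, Theorem 9.2]. Hence $\det(I+X)$ is Lipschitz on bounded sets for the norm $[X]$. So is $D(I+X)$, since the determinant vanishes on the boundary of the positive definite cone. As in (9), for $w>0$,
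$$\mathbb E\big([X(a)-X(a')]\mid w\big)\le C(1+u+1/w)\,\|a-a'\|_1^{1/2}\,(\|a\|_1+\|a'\|_1)^{1/2}.$$
The dependence on $u$ is Lipschitz in the same sense when $w$ is bounded away from zero. Small values of $|w|$ are negligible by the $L^2$ bound. This proves the claim, and $\Psi$ extends continuously to all nonnegative $a\in\ell^1$.

Let $a^{(n)}$ be the decreasing sequence of eigenvalues of $n^{-1}\Sigma^{-1/2}Q\Sigma^{-1/2}$, padded with zeros. Then
$$\kappa^{-1}\mathbb E[Y(tQ,t)\mid\Sigma,\lambda]=\Psi(\tau a^{(n)},t/\kappa).$$

Suppose first that $p=2$. The hard edge theorem [RR09] states that, when the degrees of freedom exceed the order by a fixed amount, any fixed number of the smallest eigenvalues of $n\Sigma$ converge jointly in law to positive limits. To control the other eigenvalues, delete $k$ rows and the corresponding columns of $\Sigma$, leaving $\Sigma'$. Interlacing and the formula for the mean of an inverse Wishart matrix give
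$$\mathbb E\sum_{i>k}a_i^{(n)}\le\frac1n\,\mathbb E\operatorname{tr}(\Sigma')^{-1}\le\frac1{k+2}.\tag{15}$$
Thus $a^{(n)}$ converges in law in $\ell^1$ to a random sequence $a^*$.

For general $p$, write $(n\Sigma)^{-1}=U\Lambda U^T$, with $\Lambda$ diagonal and $U$ an independent uniform orthogonal matrix. Then $a^{(n)}$ is the spectrum of $\Lambda^{1/2}U^TQU\Lambda^{1/2}$. Given $Q$, each entry of
$$U^TQU-\frac{\operatorname{tr}Q}{n-1}I$$
has second moment at most $C\|Q\|\operatorname{tr}Q/n^2$. By Lemma 5, the difference $\Lambda^{1/2}U^TQU\Lambda^{1/2}-\Lambda$ has Frobenius norm and trace tending to zero in probability. The two nonnegative spectra therefore approach each other both coordinatewise and in their sums. By (15) they do so in $\ell^1$, and the limit is again $a^*$.

Finally, $t\to0$. Since $|\nabla h|/h\le\sqrt n$, the exponential in (13) tends to 1. Estimate (14) supplies uniform integrability, so $f_n(\tau)\to\mathbb E\Psi(\tau a^*,0)$. □

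**Theorem 8** *There is a constant $0<\rho_*<\infty$ such that, for every fixed $1<p<\infty$,*
$$\lim_{n\to\infty}\ \sup_{d\ge2}\big|\rho(\|\cdot\|_p)-\rho_*\big|=0.$$
*For the Euclidean norm, $n\ge16$ and $0\le u\le n^{3/2}$, the expected number of traps with $|H(x)|\ge u/n$ is at most $Ce^{-cu^{4/3}}d^{n/2}$.*

**Proof** Lemmas 6 and 7 and dominated convergence in (13) give the limit
$$\rho_*=\int_0^\infty\mathbb E\Psi(\tau a^*,0)\,d\tau<\infty.$$
It is positive by Theorem 4. It is uniform in $d$ because the sequence of degrees was arbitrary. For $p=2$ we have $t=|H(x)|$, and the last assertion follows by integrating the bounds of Lemma 6 over $\tau\ge\kappa u$. □

## 4 Examples of polyhedral merit functions

Theorem 4 shows that the ratio cannot stay bounded at the endpoints $p=1$ and $p=\infty$. Formula (6) determines its growth.

**Theorem 9** *As $n\to\infty$, uniformly in $d\ge2$,*
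$$\rho(\|\cdot\|_\infty)=n^{(1+o(1))\log_3n},\qquad\rho(\|\cdot\|_1)=n^{(1/4+o(1))\log_3n}.$$

**Proof** Hadamard's and Hölder's inequalities, with (G), give $\gamma_k(t)\le3^{-(1-o(1))k^2/4}$ as $k\to\infty$, for all $t\ge0$. For $t\le1$, (1) and (G) give
$$\gamma_k(t)\ge\mathbb P(W_{k+1}\succ3I)\ge3^{-(1+o(1))k^2/4}.$$
Write
$$\frac1{|S^{n-1}|}\sum_{\dim F=k}|\Gamma_F|=\sigma_k\beta_k,\qquad\sigma_k=\frac{|S^{n-k-1}|}{|S^{n-1}|}.$$
Thus $\beta_k$ is the sum of the external angles of the $k$-dimensional faces. We have $\sigma_k\le n^{k/2}$ for all $k$, and $\sigma_k\ge(cn)^{k/2}$ for $k\le n/2$.

For the $\infty$-norm, $B$ is a cube. Here $\beta_k=\binom nk$, $|F|=2^k$, $|y|\le\sqrt n$ and $1\le h\le\sqrt n$. Restricting to $s\le n^{-1/2}$ shows that, for $k\to\infty$ with $k\le n/2$, the $k$th term of (6) is at least
$$n^k\,3^{-(1+o(1))k^2/4},$$
where factors $e^{O(k\log k)}$ have been absorbed. The choice $k=\lfloor2\log_3n\rfloor$ gives the lower bound. Theorem 4 gives the upper bound.

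For the 1-norm there are $2^{k+1}\binom n{k+1}$ faces of dimension $k$. Each has volume $\sqrt{k+1}/k!$ and satisfies $(k+1)^{-1/2}\le|y|\le1$. Also $n^{-1/2}\le h\le1$. Put $v(u)=\mathbb P(|g_1|>u)$. Computing the Gaussian measure of a normal cone in $L^\perp$ gives
$$\beta_k=2^{k+1}\binom n{k+1}\sqrt{\frac{k+1}{2\pi}}\int_0^\infty e^{-(k+1)u^2/2}(1-v(u))^{n-k-1}du.$$

Now $v\le e^{-u^2/2}\le C(1+u)v$. The first inequality and a beta integral give $\beta_k\ge2^k/\sqrt{k+1}\ge1$. The second, together with $\binom n{k+1}v^k(1-v)^{n-k-1}\le n$, gives $\beta_k\le Cn\,e^{Ck\log(k+2)}$.

Hence, for every $0<\delta<1$, the $k$th term of (6) is at most
$$C_\delta\,n^{2+k/2}\,3^{-(1-\delta)k^2/4}.$$
Summation gives the upper bound. For $k=\lfloor\log_3n\rfloor$, restriction to $s\le1$ bounds the term below by $n^{k/2}3^{-(1+o(1))k^2/4}$, which matches it. □

## 5 Application to descent methods

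The upper bounds on expectations yield statements about individual systems. We use the known fact that $\mathcal Z/\mathbb E\mathcal Z\to1$ in probability as $n\to\infty$, for fixed $d\ge2$ [Sub23]; see also [Wsc05].

**Corollary 10** *Fix $d\ge2$.*

*(a) Let $1<p<\infty$ and $0<\epsilon<1$. For all large $n$, with probability at least $1-\epsilon$, a fraction at least $\epsilon/(\epsilon+2\rho_*)$ of the local minimizers of $\|H\|_p$ are solutions.*

*(b) For all large $n$, with probability at least $1-e^{-n}$, every local minimizer of $|H|$ satisfies $|H(x)|\le C(\log d)^{3/4}n^{-1/4}$.*

**Proof** By Lemma 2, almost surely each local minimizer is a solution or a trap.

(a) Theorem 8 and Markov's inequality give $\mathcal T\le\frac{3\rho_*}{2\epsilon}\mathbb E\mathcal Z$, except with probability $\frac23\epsilon+o(1)$. Also $\mathcal Z\ge\frac34\mathbb E\mathcal Z$ with probability tending to one. On both events $\mathcal T\le2\rho_*\mathcal Z/\epsilon$.

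(b) Take $u=C(n\log d)^{3/4}$ in Theorem 8, with $C$ large. The expected number of traps with residual at least $u/n$ is then below $e^{-n}$. □

Part (b) is an approximate form of the hypothesis in [FL91], with local minimizers in place of stationary points. It applies to any method, monotone or not, that converges to a local minimizer of the Euclidean merit function, whatever its starting point.

These results have limits. They concern Kostlan systems of a common degree, and the lower bounds are proved only for expectations. They count minimizers without measuring basins of attraction, so they do not give the success probability of a particular algorithm. The constant $\rho_*$ is characterized in the proof of Theorem 8, but we have not evaluated it.
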